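# A short proof of the oracle inequality for false discovery rate thresholding under sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neuvial and Roquain proved a nonasymptotic oracle inequality for the misclassification risk of false discovery rate (FDR) thresholding in the two-group model. We give a short, self-contained proof of it, under the same assumptions and with a better constant in the exponential term. The inductive and transductive risks are treated together. The type I error is bounded by a telescoping sum taken directly in the mixture model, without conditioning on the labels, a least favorable configuration or an exact formula for the number of false rejections. The rates of convergence in Subbotin location and scale models then follow from one application of Mills' inequality. We also obtain a single bound covering both moderate and extreme sparsity.

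## 1. Introduction

### 1.1. Background

The Benjamini–Hochberg (BH) procedure [3] selects, among $m$ items, those whose $p$-values fall below a data-driven threshold. It was designed to control the false discovery rate, but its threshold also adjusts to the unknown proportion of signal, as shown in [2] for estimation. Its misclassification risk was examined by Genovese and Wasserman [8]. Bogdan et al. [5] then proved that, at a suitable level, this risk is asymptotically equivalent to the Bayes risk in a sparse Gaussian scale mixture.

Neuvial and Roquain [12] made this property quantitative. Their main result on FDR thresholding, Theorem 3.2 of [12], bounds the excess risk for every $m$ in a general $p$-value model. From it they derived explicit rates in Subbotin location and scale models. Later work has addressed minimax risks for deterministic signals [1], step-down procedures [9] and one-factor dependence [10].

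The delicate part of the theorem is the type I error. Following [5], the proof in [12] conditions on the labels and moves all nonnull $p$-values to $0$, which is the Dirac-uniform configuration. It then quotes an exact formula of Finner and Roters [7, Lemma 4.2] for the expected number of false rejections. This formula is majorized, converted into a bound on the threshold and integrated over the labels. A second pass handles the transductive risk.

### 1.2. Aim and scope of the paper

We show that this route can be avoided. Let $S_j$ be the BH threshold at level $\alpha$ after the first $j$ $p$-values, *whatever their labels*, have been replaced by $0$. If $\pi_1$ is the probability of the label $1$, the definition of $S_j$ gives at once

$$
\mathbb E S_j\le \alpha\,(j/m+\pi_1+\mathbb E S_{j+1}).
$$

Hence $\mathbb E S_1\le\sum_{j\ge1}\alpha^j(\pi_1+j/m)$. This sum is exactly the type I term of the oracle inequality, and $\mathbb E S_1$ dominates the type I error for both risks. Markov's inequality takes care of the type II error.

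Several ideas are borrowed. Leave-one-out arguments for the BH procedure are classical [4]. The thresholds $S_j$, with null $p$-values removed, appear in the moment bounds of Ferreira and Zwinderman [6], and $S_1$ is used in [12] for the transductive type II error. Our bound on the lower tail of the threshold follows [8, 12], with a direct Chernoff computation in place of Bennett's inequality.

The closest earlier argument is due to Heesen and Janssen [11, Remark 7.2 and equation (7.11) of the arXiv version]. They recover the Finner–Roters expectation from a leave-one-out recursion in the Dirac-uniform configuration. Inserting their argument into [12] would supply a proof of the quoted formula and leave the other steps listed above in place. Our simplification is to run the recursion as an inequality between thresholds in the unconditional model, which removes both the formula and those steps.

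### 1.3. Overview of the paper

Section 2 fixes the notation. Section 3 states the general results, and Section 4 specializes them to Subbotin models. Section 5 contains two comments on the method. The proofs are gathered in Section 6, and they invoke no result from the papers cited above. The whole proof of the main theorem is Section 6.2.

## 2. General setting

### 2.1. The $p$-value model

Let $m\ge2$, and let $(p_i,H_i)\in[0,1]\times\{0,1\}$, $1\le i\le m$, be i.i.d. Only the $p_i$ are observed. All parameters may depend on $m$, and we omit this index. Put

$$
\pi_0=\mathbb P(H_1=0),\qquad \pi_1=1-\pi_0,\qquad \tau=\pi_0/\pi_1>1,
$$

so that $\pi_1=(\tau+1)^{-1}$. Given $H_1=0$, the variable $p_1$ is uniform. Given $H_1=1$, it has c.d.f. $F$. Its unconditional c.d.f. is $G(t)=\pi_0t+\pi_1F(t)$. The standing assumption of [12] is the following, where monotonicity is meant strictly.

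**(A)** The c.d.f. $F$ is continuous and increases from $0$ to $1$ on $[0,1]$. On $(0,1)$ it has a continuous decreasing derivative $f$, with $f(0^+)>\tau>f(1^-)$.

We write $x_+=x\vee0$ and $\log_+x=(\log x)_+$.

### 2.2. Risks and the Bayes threshold

A threshold $T\in[0,1]$ is a measurable function of the $p$-values. It gives the label $1$ to any $p$-value not exceeding $T$. Its transductive and inductive risks are

$$
R^{\mathrm{tr}}(T)=\frac1m\sum_{i=1}^m\big\{\mathbb P(p_i\le T,H_i=0)+\mathbb P(p_i>T,H_i=1)\big\},
$$

$$
R^{\mathrm{in}}(T)=\pi_0\,\mathbb ET+\pi_1\big(1-\mathbb EF(T)\big).
$$

The letter $R$ stands for either of them. For a deterministic $t$, both equal $\pi_0t+\pi_1(1-F(t))$. Under (A), this is smallest at the Bayes threshold $t^B=f^{-1}(\tau)$, whose power is $C=F(t^B)$. In particular,

$$
R(t^B)\ge\pi_1(1-C).\tag{1}
$$

Asymptotic statements use the following condition.

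**(BP)** There are constants $C_-,C_+$ such that $0<C_-\le C\le C_+<1$ for all $m$.

A threshold $T$ is *asymptotically optimal* if $R(T)\sim R(t^B)$. It is so *at rate* $\rho\to0$ if $R(T)-R(t^B)\le D\rho\,R(t^B)$ for some constant $D$ and all large $m$.

### 2.3. BFDR and FDR thresholding

Under (A), $F$ is strictly concave, so $\Psi(t)=F(t)/t$ decreases continuously from $f(0^+)$ to $1$ on $(0,1]$. For $(1+f(0^+)/\tau)^{-1}<\alpha<\pi_0$, the Bayesian FDR (BFDR) threshold at level $\alpha$ is

$$
t^\star=\Psi^{-1}(q\tau),\qquad q=\alpha^{-1}-1.
$$

It coincides with $t^B$ when $q$ equals $q^{\mathrm{opt}}=\Psi(t^B)/\tau=C/(\tau t^B)$.

For $\alpha\in(0,1)$, the BH threshold and the FDR threshold are

$$
\hat t^{\mathrm{BH}}=\max\Big\{t\in[0,1]:\ t\le\frac\alpha m\sum_{i=1}^m\mathbf 1\{p_i\le t\}\Big\},
\qquad
\hat t=\hat t^{\mathrm{BH}}\vee\frac\alpha m .
$$

The maximum exists because the counting function is nondecreasing and right-continuous. Throughout, we set

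$$
\Delta=\pi_1\frac{\alpha}{1-\alpha}+\frac1m\,\frac{\alpha}{(1-\alpha)^2}.
$$

## 3. Results in the general model

The first two theorems carry the same numbers as in [12]. The first concerns a deterministic threshold. We include it for completeness, with essentially its original proof. It plays no role in the analysis of $\hat t$.

**Theorem 3.1.** *Assume (A), let $(1+f(0^+)/\tau)^{-1}<\alpha<\pi_0$, and put $\gamma=(C-F(t^\star))_+$.*

*(i) If $\alpha\le1/2$, then*

$$
R(t^\star)-R(t^B)\le\pi_1\big\{(C/q-C/q^{\mathrm{opt}})\vee\gamma\big\}.
$$

*Hence, under (BP), $t^\star$ is asymptotically optimal at rate $\alpha+\gamma$ whenever $\alpha+\gamma\to0$.*

*(ii) We have $R(t^\star)\ge\pi_1w$, where $w=1-(1-q^{-1})_+F(1/(q\tau))$. Hence $t^\star$ is not asymptotically optimal if $R(t^B)\sim\pi_1(1-C)$ and $\liminf w/(1-C)>1$.*

We now state the main theorem.

**Theorem 3.2.** *Assume (A). Let $\varepsilon,\alpha\in(0,1)$ satisfy $\alpha>(1-\varepsilon)^{-1}(\pi_0+\pi_1f(0^+))^{-1}$. Put $q^\varepsilon=(\alpha\pi_0(1-\varepsilon))^{-1}-1$ and*

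$$
t^\varepsilon=\Psi^{-1}(q^\varepsilon\tau),\qquad
\gamma^\varepsilon=(C-F(t^\varepsilon))_+,\qquad
\gamma'=(C-F(\alpha/m))_+ .
$$

*Then, for both risks and every $m\ge2$,*

$$
R(\hat t)-R(t^B)\le\Delta+\pi_1\Big\{\gamma'\wedge\Big(\gamma^\varepsilon+e^{-m\varepsilon^2(\tau+1)^{-1}(C-\gamma^\varepsilon)/2}\Big)\Big\}.\tag{2}
$$

*If moreover (BP) holds, $\varepsilon$ is fixed and $\alpha\to0$, then $\hat t$ is asymptotically optimal*

*(i) at rate $\alpha+\gamma^\varepsilon$, when $m/\tau\to\infty$, $\gamma^\varepsilon\to0$ and $e^{-cm/\tau}=o(\gamma^\varepsilon)$ for every $c>0$;*

*(ii) at rate $\alpha+\gamma'$, when $m/\tau$ has a limit in $(0,\infty)$ and $\gamma'\to0$.*

The exponent in [12] has the divisor $4$ where (2) has $2$. Otherwise the statements are the same.

Cases (i) and (ii) correspond to moderate and extreme sparsity. To derive rates, it is convenient to have one bound for both. The only information needed about $F$ is a number $\kappa$ such that

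$$
tf(t)\le\kappa\qquad\text{for all }0<t\le t^B.\tag{3}
$$

**Theorem 3.3.** *Assume (A) and (3). For both risks, every $m\ge2$ and every $\alpha\in(0,1)$,*

$$
R(\hat t)-R(t^B)\le\Delta+2\pi_1\kappa\log\Big(1+\frac{16\kappa}{\alpha C}\Big).
$$

Theorems 3.1–3.3 are proved in Sections 6.1–6.3.

## 4. Application to location and scale models

### 4.1. The value of $\kappa$

Let $d(x)\propto e^{-|x|^\zeta/\zeta}$ be the $\zeta$-Subbotin density, and let $\overline D(z)=\int_z^\infty d(x)\,dx$. The observation $X_i$ has density $d$ under the label $0$. Two models are considered under the label $1$.

- *Location* ($\zeta>1$). The density is $d(x-\mu)$ with $\mu>0$, and $p_i=\overline D(X_i)$. We put
$$
y=\overline D^{-1}(C),\qquad \eta=1-1/\zeta,\qquad K=d(0).
$$
- *Scale* ($\zeta\ge1$). The density is $d(x/\sigma)/\sigma$ with $\sigma>1$, and $p_i=2\overline D(|X_i|)$. We put
$$
y=\overline D^{-1}(C/2),\qquad \eta=1,\qquad K=2y\,d(y).
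$$

In both cases, let $r=(\zeta\log\tau+|y|^\zeta)^\eta$.

**Proposition 4.1.** *In both models, (A) holds with $f(0^+)=\infty$, and (3) holds with $\kappa=K/r$.*

The two corollaries below use nothing else about the Subbotin family, apart from the boundedness of $K$. The corresponding results of [12] rest on tail and quantile estimates developed in its supplement.

### 4.2. Finite sample oracle inequalities

**Corollary 4.2.** *In either model, let $\kappa=K/r$, $\alpha\in(0,1/2)$ and $\nu,\varepsilon\in(0,1)$. Put*

$$
L_0=\log\frac{q}{\nu q^{\mathrm{opt}}},\qquad
L_1=\log\frac1{\nu\pi_0(1-\varepsilon)\alpha q^{\mathrm{opt}}},\qquad
L_2=\log\frac{Cm}{\tau\alpha q^{\mathrm{opt}}}.
$$

*(i) If $\kappa L_0\le(1-\nu)C$, then*
$$
R(t^\star)-R(t^B)\le\pi_1\big\{(C/q-C/q^{\mathrm{opt}})\vee\kappa L_0\big\}.
$$

*(ii) If $\kappa L_1\le(1-\nu)C$, then*
$$
R(\hat t)-R(t^B)\le\Delta+\pi_1\kappa(L_1)_++\pi_1e^{-m(\tau+1)^{-1}\nu\varepsilon^2C/2}.
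$$

*(iii) Without further condition, $R(\hat t)-R(t^B)\le\Delta+\pi_1\kappa(L_2)_+$.*

This contains Corollary 4.3 of [12]. Part (ii) is the case $a=1$ there, with the improved exponent. Part (iii) is the case $a=2$, without its side condition and without the term $-\log\nu$.

### 4.3. Asymptotic optimality with rates

**Corollary 4.3.** *In either model, with $\zeta$ fixed, assume (BP), $\tau\to\infty$ and $\tau=O(m)$. Let $\ell$ be any sequence with $\ell\asymp(\log\tau)^\eta$. If $\alpha\to0$ and $\log\alpha=o(\ell)$, then $\hat t$ and $t^\star$ are asymptotically optimal at rate*

$$
\rho=\alpha+\frac1\ell\log_+\frac1{\alpha\ell}.
$$

When $\tau=m^\beta$ with $0<\beta\le1$, one can take $\ell=(\log m)^\eta$. The choice $\alpha\propto(\log m)^{-\eta}$ does not involve $\beta$ and gives the rate $(\log m)^{-\eta}$. This recovers all the optimality assertions of Corollary 4.4 of [12]. We do not revisit the converse given there for the BFDR threshold.

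## 5. Discussion

### 5.1. The role of the assumptions

The three steps of Section 6.2 do not use (A). They hold for an arbitrary c.d.f. $F$. In Theorem 3.2, assumption (A) serves only to define $t^B$ and $t^\varepsilon$.

### 5.2. Keeping the alternative distribution

A comparison with the Dirac-uniform configuration discards $F$, whereas the recursion (5) below retains it. As an illustration, assume (A) and $\alpha>(\pi_0+\pi_1f(0^+))^{-1}$. Let $\bar t$ be the positive solution of $\alpha G(t)=t$, which is the BFDR threshold at level $\alpha\pi_0$.

By strict concavity, $b=\alpha G'(\bar t)$ lies in $(0,1)$, and $\alpha G(t)\le(1-b)\bar t+bt$ for all $t$. Inserting this into (5) and summing with weights $b^{j-1}$, as in (6), gives

$$
\mathbb E\hat t\le\mathbb ES_1\le\bar t+\frac{\alpha}{m(1-b)^2}.
$$

The same argument therefore compares the mean of the FDR threshold with its population counterpart.

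## 6. Proofs

### 6.1. Proof of Theorem 3.1

The definitions of $t^\star$ and $q^{\mathrm{opt}}$ give

$$
R(t^\star)=\pi_1\{1-(1-1/q)F(t^\star)\},\qquad R(t^B)=\pi_1\{1-(1-1/q^{\mathrm{opt}})C\}.
$$

In (i) we have $q\ge1$. If $t^\star\ge t^B$, then $F(t^\star)\ge C$, so the excess risk is at most $\pi_1(C/q-C/q^{\mathrm{opt}})$. If $t^\star<t^B$, then $t^\star$ has the smaller type I error, so the excess risk is at most $\pi_1\gamma$. The rate follows from (1) and $1/q\le2\alpha$. For (ii), insert $t^\star=F(t^\star)/(q\tau)\le1/(q\tau)$ into the expression for $R(t^\star)$. ∎

### 6.2. Proof of Theorem 3.2

For $0\le j\le m$, define

$$
N_j(t)=j+\sum_{i>j}\mathbf 1\{p_i\le t\},\qquad S_j=\max\{t\in[0,1]:t\le\alpha N_j(t)/m\},
$$

and put $S_j=S_m=\alpha$ for $j>m$. The threshold $S_j$ is a symmetric function of $p_{j+1},\dots,p_m$ alone. It is nondecreasing in $j$, because $N_j$ is. Since $S_0=\hat t^{\mathrm{BH}}$ and $S_1\ge\alpha/m$, we have $S_0\le\hat t\le S_1$.

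**Step 1: one bound for both risks.** If $p_1\le S_1$, then $N_0(S_1)=N_1(S_1)$, and so $S_1\le S_0$. Therefore $\{p_1\le\hat t\}=\{p_1\le S_1\}$. By exchangeability, and because $S_1$ is independent of $(p_1,H_1)$, this gives $R^{\mathrm{tr}}(\hat t)=R^{\mathrm{in}}(S_1)$. As $\hat t\le S_1$, both risks of $\hat t$ are at most $\mathbb ES_1+\pi_1(1-\mathbb EF(\hat t))$. By (1),

$$
R(\hat t)-R(t^B)\le\mathbb ES_1+\pi_1\,\mathbb E\big(C-F(\hat t)\big).\tag{4}
$$

**Step 2: the mean of $S_1$.** Let $1\le j<m$. We use in turn the inequality $S_j\le\alpha N_j(S_j)/m$ together with symmetry, then $S_j\le S_{j+1}$, and finally the independence of $p_{j+1}$ and $S_{j+1}$:

$$
\frac{\mathbb ES_j}{\alpha}
\le\frac jm+\mathbb P(p_{j+1}\le S_j)
\le\frac jm+\mathbb P(p_{j+1}\le S_{j+1})
=\frac jm+\mathbb EG(S_{j+1}).\tag{5}
$$

The inequality between the outer terms also holds for $j\ge m$, where the left side is $1$. Since $G(t)\le\pi_1+t$, telescoping gives

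$$
\mathbb ES_1=\sum_{j\ge1}\alpha^{j-1}\big(\mathbb ES_j-\alpha\,\mathbb ES_{j+1}\big)\le\sum_{j\ge1}\alpha^j\Big(\pi_1+\frac jm\Big)=\Delta.\tag{6}
$$

**Step 3: the lower tail of $\hat t$.** Let $t,\varepsilon\in(0,1)$ satisfy $t=(1-\varepsilon)\alpha G(t)$. The variable $N_0(t)$ is binomial with mean $\lambda=mG(t)$. If $\hat t<t$, then $N_0(t)<mt/\alpha=(1-\varepsilon)\lambda$. Markov's inequality and $1-e^{-\varepsilon}\ge\varepsilon-\varepsilon^2/2$ give

$$
\mathbb P(\hat t<t)\le e^{\varepsilon(1-\varepsilon)\lambda}\,\mathbb Ee^{-\varepsilon N_0(t)}
\le e^{\varepsilon(1-\varepsilon)\lambda-(1-e^{-\varepsilon})\lambda}
\le e^{-\varepsilon^2mG(t)/2}.\tag{7}
$$

**Conclusion.** For any deterministic $t$, we have $C-F(\hat t)\le(C-F(t))_++\mathbf 1\{\hat t<t\}$. Hence, by (4) and (6),

$$
R(\hat t)-R(t^B)\le\Delta+\pi_1\big\{(C-F(t))_++\mathbb P(\hat t<t)\big\}.
$$

For $t=\alpha/m$, the probability is zero, which gives the bound with $\gamma'$. Next take $t=t^\varepsilon$, which exists because the condition on $\alpha$ ensures $1<q^\varepsilon\tau<f(0^+)$. We have

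$$
G(t^\varepsilon)=\pi_0(1+q^\varepsilon)t^\varepsilon=\frac{t^\varepsilon}{(1-\varepsilon)\alpha},
\qquad
G(t^\varepsilon)\ge\pi_1F(t^\varepsilon)\ge\frac{C-\gamma^\varepsilon}{\tau+1}.
$$

So (7) applies and gives the bound with $\gamma^\varepsilon$. This proves (2).

For the rates, divide (2) by $R(t^B)\ge\pi_1(1-C_+)$. In both cases $\tau=O(m)$, so $\Delta/\pi_1=O(\alpha)$. This settles (ii). In (i), the exponential term is eventually at most $e^{-\varepsilon^2C_-m/(8\tau)}=o(\gamma^\varepsilon)$. ∎

### 6.3. Proof of Theorem 3.3

Integrating (3), and evaluating it at $t^B$, we obtain

$$
C-F(t)\le\kappa\log_+(t^B/t)\quad(0<t\le1),\qquad q^{\mathrm{opt}}\ge C/\kappa.\tag{8}
$$

The next lemma expresses the first bound in terms of $\Psi$. The use of the parameter $\nu$ is modeled on Corollary 4.3 of [12].

**Lemma 6.1.** *Assume (A) and (3). Let $u>0$ and $\nu\in(0,1)$ satisfy $\kappa\log(u/\nu)\le(1-\nu)C$. If $t\in(0,1]$ and $\Psi(t)\le u\Psi(t^B)$, then*

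$$
(C-F(t))_+\le\kappa\log_+(u/\nu)\le(1-\nu)C.
$$

*Proof.* Let $s=t^B\min(1,\nu/u)$. By (8), $C-F(s)\le\kappa\log_+(u/\nu)\le(1-\nu)C$. Thus $\Psi(s)\ge\nu C/s\ge u\Psi(t^B)\ge\Psi(t)$. It follows that $s\le t$, and so $F(t)\ge F(s)$. ∎

As a consequence, for every $t\in(0,1]$,

$$
C-F(t)\le2\kappa\log\big(1+2\Psi(t)/\Psi(t^B)\big).\tag{9}
$$

Indeed, take $u=\Psi(t)/\Psi(t^B)$ and $\nu=1/2$. Either the lemma applies, or the right side of (9) exceeds $C$.

Now let $Z=\alpha G(\hat t)/\hat t$, and let $x\ge2$ be such that $\mathbb P(Z>x)>0$. The function $t\mapsto\alpha G(t)/t$ is continuous and decreasing, and equals $\alpha$ at $t=1$. Since $\hat t\ge\alpha/m$, this function takes the value $x$ at some $t\in(\alpha/m,1)$. Then $\{Z>x\}=\{\hat t<t\}$ and $mG(t)=xmt/\alpha\ge x$. By (7) with $\varepsilon=1-1/x$,

$$
\mathbb P(Z>x)\le e^{-x(1-1/x)^2/2}\le e^{1-x/2}.
$$

Hence $\mathbb EZ\le2+\int_2^\infty e^{1-x/2}\,dx=4$.

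We have $\Psi(\hat t)\le Z/(\alpha\pi_1)$, while $\Psi(t^B)=\tau q^{\mathrm{opt}}\ge\tau C/\kappa$ and $\pi_1\tau=\pi_0>1/2$. By (9) and Jensen's inequality,

$$
\mathbb E\big(C-F(\hat t)\big)\le2\kappa\,\mathbb E\log\Big(1+\frac{4\kappa Z}{\alpha C}\Big)\le2\kappa\log\Big(1+\frac{16\kappa}{\alpha C}\Big).
$$

We conclude with (4) and (6), which hold for every $\alpha\in(0,1)$. ∎

### 6.4. Proofs for Section 4

*Proof of Proposition 4.1.* For $z>0$, Mills' inequality reads

$$
\overline D(z)\le\int_z^\infty(x/z)^{\zeta-1}d(x)\,dx=z^{1-\zeta}d(z).\tag{10}
$$

In the location model, write $t=\overline D(z)$. Then

$$
F(t)=\overline D(z-\mu),\qquad f(t)=\frac{d(z-\mu)}{d(z)}=e^{(|z|^\zeta-|z-\mu|^\zeta)/\zeta}.
$$

As $\zeta>1$, the last expression increases from $0$ to $\infty$ with $z\in\mathbb R$, which gives (A). Let $z_B$ correspond to $t^B$. Then $z_B-\mu=y$, and $z_B>\mu/2$ because $f(t^B)=\tau>1$. The equation $f(t^B)=\tau$ becomes $z_B^\zeta=\zeta\log\tau+|y|^\zeta$, so $z_B^{\zeta-1}=r$. For $z\ge z_B$, (10) gives

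$$
tf(t)\le z^{1-\zeta}d(z-\mu)\le d(0)/r.
$$

In the scale model, write $t=2\overline D(z)$ with $z>0$. Then

$$
F(t)=2\overline D(z/\sigma),\qquad f(t)=\frac{d(z/\sigma)}{\sigma d(z)}=\sigma^{-1}e^{z^\zeta(1-\sigma^{-\zeta})/\zeta}.
$$

The last expression increases from $1/\sigma$ to $\infty$ with $z$, which gives (A). Here $z_B=\sigma y$ and $z_B^\zeta=\zeta\log(\tau\sigma)+y^\zeta\ge r$. For $z\ge z_B$, (10) and monotonicity in $z$ give

$$
tf(t)\le\frac2\sigma z^{1-\zeta}d(z/\sigma)\le\frac2\sigma z_B^{1-\zeta}d(y)=\frac{2y\,d(y)}{z_B^\zeta}\le\frac Kr .\qquad∎
$$

*Proof of Corollary 4.2.* The level conditions of Theorems 3.1 and 3.2 hold, because $f(0^+)=\infty$ and $\alpha<1/2<\pi_0$.

For (i), Lemma 6.1 with $t=t^\star$ and $u=q/q^{\mathrm{opt}}$ gives $\gamma\le\kappa(L_0)_+$. Apply Theorem 3.1(i). The positive part can be dropped, since $L_0<0$ implies $C/q>C/q^{\mathrm{opt}}$.

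For (ii), use Lemma 6.1 with $t=t^\varepsilon$ and $u=(\pi_0(1-\varepsilon)\alpha q^{\mathrm{opt}})^{-1}\ge q^\varepsilon/q^{\mathrm{opt}}$. It gives $\gamma^\varepsilon\le\kappa(L_1)_+$ and $C-\gamma^\varepsilon\ge\nu C$. For (iii), (8) gives $\gamma'\le\kappa\log_+(mt^B/\alpha)=\kappa(L_2)_+$. Both claims now follow from (2). ∎

*Proof of Corollary 4.3.* The quantity $K$ is bounded: it is constant in the location model, and $K\le2\int_0^yd(x)\,dx\le1$ in the scale model. Since $r\ge(\zeta\log\tau)^\eta$, we have $\kappa=K/r=O(1/\ell)$.

For $\hat t$, apply Theorem 3.3, noting that $\Delta/\pi_1=O(\alpha)$. For $t^\star$, apply Theorem 3.1(i), noting that (8) and (9) give $\gamma\le2\kappa\log(1+2\kappa/(\alpha C))$. By (1) and (BP), both relative excess risks are at most a constant multiple of

$$
\alpha+\frac1\ell\log\Big(1+\frac c{\alpha\ell}\Big),
$$

for some constant $c\ge1$. Finally, $\log(1+cv)\le c\log(1+v)\le c\,(1/v+\log_+v)$ for all $v>0$. Taking $v=1/(\alpha\ell)$ shows that the last display is $O(\rho)$, and the assumptions on $\alpha$ give $\rho\to0$. ∎
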